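# The Number of Stages in the Nested Solution of the Convex Ordered Median Problem on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-shaped facility of length at most $t$ is to be located on a tree network so as to minimize a convex ordered median (COM) function of its weighted distances to the nodes. Rozanov and Tamir proved that the optimal facilities can be chosen nested. A single construction plan is therefore optimal for all budgets. This plan consists of finitely many stages, during each of which every tip of the facility advances at a constant rate. We ask how many stages are needed.

For trees with $n$ nodes of unit weight, the worst-case number is $n^{\Theta(\sqrt n)}$. It is thus superpolynomial, although the facility only grows, and it is subexponential. If the tree has at most $\ell\ge3$ leaves, the answer is $n^{\Theta(\min\{\ell,\sqrt n\})}$. With node weights 1 and 2, the number of stages can be $2^{\Omega(n)}$. For arbitrary weights the answer is $n^{\Theta(\ell)}$ when $3\le \ell\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$. The same results hold for the number of linear pieces of the optimal value as a function of the budget.

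We first use nestedness to reduce the problem to one on a box. We then prove the upper bound for unit weights, and match it by a tree whose optimal facility acts as a counter. General weights are treated last.

## Contents

1. Introduction
2. Examples
3. Definitions
4. Reduction to a Box
5. Upper Bound for Unit Weights
6. Lower Bound for Unit Weights
7. General Weights
8. References
9. Appendices

## 1 Introduction

Transit lines, pipelines and cable networks are facilities that occupy a connected part of a network, and they are usually built over time. In the tactical model the length of the facility is limited by a budget. The nestedness property says that a facility which is optimal for today's budget can be extended to one which is optimal for tomorrow's.

On trees, subtree location has been studied for the median and center objectives [3] and for the centdian [11]. Puerto and Tamir [7] introduced the COM objective into this model and solved it for a fixed budget by linear programming, using [6]. Nestedness for ordered medians with at most two different coefficients appears in [12]. Rozanov [9] and Rozanov and Tamir [10] proved it for every COM objective. Their proof follows the optimal subtree along the edges of a hyperplane arrangement, and shows that the subtree grows along each edge. It does not say how many edges are visited.

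The goal of this paper is to determine that number, which measures the length of an explicit construction plan. It also bounds from below the work of any algorithm that lists the trade-off curve between length and cost piece by piece.

Nested solutions are often few. In monotone parametric minimum cut problems, for instance, nestedness leaves only a linear number of breakpoints [2]. A continuous subtree also absorbs each node only once. However, its tips may stop and restart many times inside their edges. We show that, with unit weights, the worst-case number of stages is $n^{\Theta(\sqrt n)}$, and that two different weights suffice to make it exponential.

To our knowledge, no superpolynomial lower bound and no subexponential upper bound was known for this problem. The closest results concern parametric minimum cost flows, where Zadeh's networks [14] and the counting gadgets of Disser and Skutella [1] give exponentially many breakpoints. See [5] for a survey of parametric problems. Our weighted construction adapts the recursion of [14, 1]. Our upper bound shows that no such recursion can give exponentially many stages with unit weights.

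The proof of the upper bound borrows three ideas:

- the comparison of minimizers through level sets, from discrete convex analysis [4];
- the principle, due to Tardos [13], that constraints which are far from tight are unaffected by small changes;
- a lemma of Goemans on geometrically decreasing subset sums, published in [8].

We prove the versions that we need. The nestedness theorem is the only result used without proof.

## 2 Examples

A *spider* is a tree formed by paths, called *legs*, that share one end, the *root*. A subtree containing the root is described by its extent $x_j$ along each leg $j$. Its endpoint on a leg is a *tip*.

### 2.0.1 A problem whose tips never pause

**Example 2.0.1** Consider a star with edges of lengths $3,3,2,1$, unit weights, and the center objective. Find the optimal subtree for every budget $t$.

**Solution:** The shortest subtree within distance $r$ of all nodes covers $\max(l-r,0)$ of an edge of length $l$. Two tips start at $t=0$, the third at $t=2$, and the fourth at $t=5$. There are three stages, and a tip that has started never stops before the end.

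### 2.0.2 A problem with a tip that stops and restarts

**Example 2.0.2** Consider a spider with three legs and unit weights. Apart from the root, the nodes are at the following distances from the root:

- leg 0: $11,20,40$;
- leg 1: $9,10,20,30$;
- leg 2: $14,17$.

The ten distances to the facility are sorted in nonincreasing order and multiplied by
$$\lambda=(48,35,31,22,13,4,3,2,1,0).$$

**Solution:** For the budgets $7,8,13,14$, the unique optimal subtrees are
$$(x_0,x_1,x_2)=(4,3,0),\ (5,3,0),\ (7,6,0),\ (8,6,0).$$
This is verified in Appendix 9.2. The tip on leg 1 pauses at 3, restarts, and pauses again at 6, although no new node is reached. Meanwhile the difference $x_0-x_1$ takes the values $1,2,1,2$, like the last digit of a counter.

## 3 Definitions

### 3.1 The tactical problem

Let $T$ be a tree with nodes $v_1,\dots,v_n$, $n\ge3$, and positive edge lengths. We regard $T$ as a continuum of points. A *subtree* $S$ is a nonempty closed connected subset. Its length is $L(S)$, and its distance from $v_i$ is $\delta(v_i,S)$.

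An *instance* consists of $T$, node weights $w_i\ge0$, and coefficients $\lambda_1\ge\dots\ge\lambda_n\ge0$. It has *unit weights* if all $w_i=1$.

**Definition 3.1.1** For $y\in\mathbb R^n$ with sorted components $y_{(1)}\ge\dots\ge y_{(n)}$, the COM function is
$$\mathcal F(y)=\sum_{k=1}^n\lambda_ky_{(k)}=\max_\pi\sum_{i=1}^n\lambda_{\pi(i)}y_i, \tag{1}$$
where $\pi$ ranges over all permutations. Put
$$F(S)=\mathcal F\big(w_1\delta(v_1,S),\dots,w_n\delta(v_n,S)\big),\qquad F^*(t)=\min\{F(S):L(S)\le t\}.$$

The position of a node in the sorted list is its *rank*. For a set $R$ of ranks, we write $\lambda(R)=\sum_{k\in R}\lambda_k$.

### 3.2 Growth plans and stages

**Definition 3.2.1** A *growth plan* is a family of subtrees $S_t$, $0\le t\le L(T)$, such that $L(S_t)=t$, $F(S_t)=F^*(t)$, and $S_t\subset S_{t'}$ whenever $t<t'$.

**Theorem 3.2.1** ([9, Theorem 6.3.1], [10]) Every instance has a growth plan.

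The subtree selected in [9] is the optimal one whose vector of distances to the leaves is lexicographically smallest. It has length exactly $t$, since a shorter subtree could be extended towards a leaf.

**Definition 3.2.2** A *stage* of a growth plan is a closed interval of budgets on which every $\delta(v_i,S_t)$ is an affine function of $t$. We denote by $\sigma$ the smallest number of stages that cover $[0,L(T)]$, minimized over all growth plans. We denote by $N$ the number of maximal intervals on which $F^*$ is affine.

A tip *pauses* if it stays at the same place during a nondegenerate interval of budgets.

### 3.3 Main theorems

**Theorem 3.3.1 (unit weights)**

1. Every instance with $n$ nodes and unit weights satisfies $N,\sigma\le n^{3\sqrt n+O(1)}$.
2. For all integers $k,B\ge2$, there is an instance with unit weights, on a spider with $k+1$ legs and $k(k+1)/2+kB+k+1$ nodes, for which $N\ge B^k$ and $\sigma\ge B^{k-1}$. In every growth plan of this instance, one tip pauses at $B^{k-1}$ different places.
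3. Let $n\ge16$ and $3\le\ell\le n$. Over the instances with unit weights, at most $n$ nodes and at most $\ell$ leaves, the maxima of $N$ and of $\sigma$ are both $n^{\Theta(\min\{\ell,\sqrt n\})}$.

**Theorem 3.3.2 (general weights)**

1. Every instance with $n$ nodes and $\ell$ leaves satisfies $N,\sigma\le n^{2\ell+O(1)}$.
2. For every $k\ge2$, there is an instance on a spider with $25k+4$ nodes, all of weight 1 or 2, for which $N\ge2^k$ and $\sigma\ge2^{k-1}$.
3. Fix $\varepsilon>0$, let $n$ be sufficiently large, and let $3\le\ell\le n^{1-\varepsilon}$. Over the instances with at most $n$ nodes and at most $\ell$ leaves, the maxima of $N$ and of $\sigma$ are both $n^{\Theta(\ell)}$. The constants may depend on $\varepsilon$.

We do not determine the constants in the exponents. For general weights and an unrestricted number of leaves, the theorems leave a gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

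## 4 Reduction to a Box

In this section the weights are arbitrary, and $\ell$ is the number of leaves.

### 4.1 Phases of a growth plan

Fix a growth plan. Cut $[0,L(T)]$ at the values $\inf\{t:v_i\in S_t\}$. This gives at most $n+1$ closed intervals, which we call *phases*. In the interior of a phase, the set $U$ of nodes contained in $S_t$ is constant.

If $U\neq\emptyset$, let $S^\circ$ be the subtree spanned by $U$. The *frontier segments* are then the edges with exactly one end in $U$. If $U=\emptyset$, let $S^\circ=S_0$, which is an interior point of an edge. The frontier segments are then the two parts of that edge.

Index the frontier segments by $J$, put $p=|J|$, and let $l_j$ be the length of segment $j$. Let $G_j$ be the set of indices of the nodes reached from $S^\circ$ through segment $j$. The sets $G_j$ are disjoint and each contains a leaf, so $p\le\ell$.

For $x$ in the box $X=\prod_{j\in J}[0,l_j]$, let $S(x)$ be $S^\circ$ extended by $x_j$ along each segment $j$. Its weighted distances are
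$$y_i(x)=w_i\big(\delta(v_i,S^\circ)-x_j\big)\quad(i\in G_j),\qquad y_i(x)=0\quad(v_i\in U). \tag{2}$$
Define
$$f(x)=\mathcal F(y(x)),\qquad |x|=\sum_jx_j,\qquad \varphi(\tau)=\min\{f(x):x\in X,\ |x|=\tau\}.$$
By (1) and (2), both $f$ and $\varphi$ are convex and piecewise linear.

**Lemma 4.1.1** On each phase, $F^*(t)=\varphi(t-L(S^\circ))$. Moreover, $\sigma\le N+n$.

**Proof** In the interior of the phase we have $S_t=S(x(t))$, with $x(t)$ nondecreasing. At an end of the phase, define $x(t)$ as the limit. There $S_t$ and $S(x(t))$ are nested subtrees of equal length, so they coincide. Since $S_t$ is optimal among all subtrees of length $t$, and is of the form $S(x)$, the first claim follows.

Now cut the phases at the breakpoints of $F^*$. This gives at most $N+n$ intervals. On each of them, replace $x(t)$ by the linear interpolation of its two end values. The family remains nested. It remains optimal because $f$ is convex and $F^*$ is affine on the interval. By (2), applied to the unweighted distances, each interval is now a stage. ∎

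### 4.2 Critical values

Call $\mu$ *critical* for the phase if $-\mu$ is the slope of a linear piece of $\varphi$. Put
$$f_\mu(x)=f(x)+\mu|x|,\qquad x\in X.$$
If $\mu$ is critical, then the sums $|x|$ of the minimizers of $f_\mu$ fill exactly the corresponding piece of $\varphi$. By Lemma 4.1.1, it suffices to bound the number of critical values of one phase.

**Lemma 4.2.1** Let $M$ be a set of critical values. Suppose that an affine subspace $\mathcal L$ of dimension $q$ contains all minimizers of $f_\mu$, for all $\mu\in M$. Then $|M|\le n^{2q}$.

**Proof** The equations $y_i(x)=y_{i'}(x)$, $x_j=0$ and $x_j=l_j$ define at most $\binom n2+2p\le n^2$ hyperplanes. They divide $X\cap\mathcal L$ into polytopes, on each of which $f$ is affine. Each vertex of these polytopes is the intersection of $\mathcal L$ with $q$ of the hyperplanes. Hence there are at most $n^{2q}$ vertices.

For $\mu\in M$, the largest sum of a minimizer of $f_\mu$ is attained at a vertex. This sum is the right end of the piece of slope $-\mu$, so different values of $\mu$ give different vertices. ∎

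**Proof of Theorem 3.3.2, part 1** Apply Lemma 4.2.1 with $\mathcal L=\mathbb R^J$. It gives $N\le(n+1)n^{2\ell}$, and Lemma 4.1.1 then bounds $\sigma$. ∎

## 5 Upper Bound for Unit Weights

### 5.1 Proof guidelines

We fix a phase and assume that all weights are 1. Over a short interval of values of $\mu$, the tips fall into classes that move rigidly. For each moving class, the price $\mu$ of its length must almost equal its gain in the objective.

A class that serves at most $\sqrt n$ nodes can meet this condition only near one of $n^{O(\sqrt n)}$ special values of $\mu$. Away from these values, every moving class serves more than $\sqrt n$ nodes. There are then fewer than $\sqrt n$ classes, and Lemma 4.2.1 applies in low dimension. Finally, only polynomially many scales of distance from the special values can occur.

### 5.2 Advancing a set of tips

Let $x$ minimize $f_\mu$, and put $J(x)=\{j:x_j<l_j\}$. For $A\subset J(x)$, let $\mathbf 1_A$ be its indicator vector, and put $G(A)=\bigcup_{j\in A}G_j$.

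Sort the nodes by nonincreasing $y_i(x)$, placing the members of $G(A)$ last within each group of ties. Let $R(A)$ be the set of ranks occupied by $G(A)$. This order is also valid at $x+\epsilon\mathbf 1_A$ for small $\epsilon>0$. Hence the derivative of $f_\mu$ at $x$ in the direction $\mathbf 1_A$ is
$$\rho(A)=\mu|A|-\lambda(R(A)). \tag{3}$$

**Lemma 5.2.1** For $A,A'\subset J(x)$:

1. $|R(A)|=|G(A)|$, and $A'\subset A$ implies $R(A')\subset R(A)$;
2. $\rho(A)\ge0$, and $\rho(\emptyset)=0$;
3. $\rho(A\cup A')$ and $\rho(A\cap A')$ are both at most $\rho(A)+\rho(A')$.

**Proof** Each group $E$ of tied nodes occupies a fixed interval of ranks, and $R(A)$ contains the last $|E\cap G(A)|$ of them. This proves 1. Statement 2 follows from the optimality of $x$.

The coefficients are nonincreasing, so the contribution of $E$ to $\lambda(R(A))$ is a convex function of $|E\cap G(A)|$. It is therefore supermodular in $A$. Thus
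$$\rho(A\cup A')+\rho(A\cap A')\le\rho(A)+\rho(A'),$$
and 3 follows from 2. ∎

**Lemma 5.2.2** Let $x$ minimize $f_\mu$, let $x'$ minimize $f_{\mu'}$, and let $\xi\ge0$. Then the level set $A=\{j:x'_j-x_j>\xi\}$ is contained in $J(x)$, and
$$0\le\rho(A)\le(\mu-\mu')|A|.$$

**Proof** For $j\in A$ we have $x_j<l_j$ and $x_j'>0$. So $\mathbf 1_A$ is a feasible direction at $x$, and $-\mathbf 1_A$ is a feasible direction at $x'$.

Sort the nodes at $x'$, placing the members of $G(A)$ first within each group of ties. Let $R'$ be the set of their ranks. The derivative of $f_{\mu'}$ at $x'$ in the direction $-\mathbf 1_A$ is $\lambda(R')-\mu'|A|$, and it is nonnegative.

In passing from $x$ to $x'$, the distances of the nodes in $G(A)$ decrease by more than $\xi$. All other distances decrease by at most $\xi$. Hence a node outside $G(A)$ that precedes a member of $G(A)$ in the order at $x$ also precedes it in the order at $x'$.

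The $r$-th smallest rank of a member of $G(A)$ equals $r$ plus the $r$-th smallest of the numbers of outside nodes preceding the members. Therefore the $r$-th smallest element of $R'$ is at least the $r$-th smallest element of $R(A)$, for every $r$. We obtain
$$\lambda(R(A))\ge\lambda(R')\ge\mu'|A|.$$
Substituting in (3) gives the upper bound. The lower bound is part of Lemma 5.2.1. ∎

**Corollary 5.2.3**

1. If $\mu'<\mu$, then all minimizers $x$ of $f_\mu$ and $x'$ of $f_{\mu'}$ satisfy $x'\ge x$.
2. Every critical value has the form $\lambda(R)/c$, with $R\subset\{1,\dots,n\}$ and $c\in\{1,\dots,n\}$.

**Proof** For 1, apply Lemma 5.2.2 with the two points interchanged and $\xi=0$. The set $A=\{j:x_j>x'_j\}$ satisfies $0\le(\mu'-\mu)|A|$, so it is empty.

For 2, take two minimizers of $f_\mu$ with $|x'|>|x|$, and take $\xi=0$. Then $A\ne\emptyset$ and $\rho(A)=0$. Now use (3). ∎

In particular, if the weights are 1 and $\lambda$ takes only $d$ different values, then $N,\sigma\le n^{d+O(1)}$. With unit weights, the median, center, centdian and $k$-centrum objectives therefore have polynomially many stages.

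### 5.3 Rigid classes

Put $K=\lceil\sqrt n\rceil$, and define the set of *special values*
$$W=\{\lambda(R)/c:\ |R|\le K,\ c\in\{1,\dots,K\}\}.$$
Its size is at most $K(n+1)^K=n^{\sqrt n+O(1)}$.

**Lemma 5.3.1** Let $\Delta>0$, and suppose that the distance from $\mu$ to $W$ exceeds $n^2\Delta$. Then the interval $[\mu-\Delta,\mu)$ contains at most $n^{2\sqrt n}$ critical values.

**Proof** Fix a minimizer $x$ of $f_\mu$, and let
$$\mathcal A=\{A\subset J(x):\rho(A)\le p\Delta\}.$$
Call two elements of $J$ equivalent if every member of $\mathcal A$ contains both or neither. Call an equivalence class *active* if it is contained in some member of $\mathcal A$.

We claim that every active class $C$ satisfies $|G(C)|>K$. Choose one member of $\mathcal A$ that contains $C$. For each $j\notin C$, also choose a member that separates $j$ from $C$. At most $p$ sets are chosen in all.

Let $A$ be the intersection of the chosen sets that contain $C$. Let $D$ be the union of the other chosen sets. Then $C=A\setminus D$. Repeated use of Lemma 5.2.1 gives
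$$0\le\rho(A)\le p^2\Delta,\qquad 0\le\rho(A\cap D)\le p^2\Delta.$$
By (3),
$$\rho(A)-\rho(A\cap D)=\mu|C|-\lambda(R),\qquad R=R(A)\setminus R(A\cap D),$$
where $|R|=|G(C)|$. Consequently,
$$\left|\mu-\frac{\lambda(R)}{|C|}\right|\le n^2\Delta.$$
Every $G_j$ is nonempty, so $|C|\le|G(C)|$. If $|G(C)|\le K$, then $\lambda(R)/|C|\in W$, contrary to the assumption. This proves the claim.

The sets $G(C)$ are disjoint, so there are fewer than $n/K\le\sqrt n$ active classes.

Now let $x'$ minimize $f_{\mu'}$, where $\mu-\Delta\le\mu'<\mu$. By Corollary 5.2.3, $x'-x\ge0$. Hence $x'-x$ is a linear combination of the indicator vectors of its level sets with $\xi\ge0$. By Lemma 5.2.2, these sets belong to $\mathcal A$, so they are unions of active classes. Thus all such $x'$ lie in the affine subspace
$$x+\operatorname{span}\{\mathbf 1_C:C\text{ active}\},$$
whose dimension is less than $\sqrt n$. Lemma 4.2.1 completes the proof. ∎

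### 5.4 Proof of the upper bound

**Proof of Theorem 3.3.1, part 1** For each critical value $\mu\notin W$, choose a nearest point $\omega\in W$. By Corollary 5.2.3,
$$n!\,(\mu-\omega)=u\cdot\lambda$$
for an integer vector $u$ whose entries have absolute value at most $n!$. By Lemma 9.1.1, the distance $|\mu-\omega|$ therefore lies in one of $O(n^3\log n)$ intervals of the form $[D,2D)$.

Group the critical values according to $\omega$, the sign of $\mu-\omega$, and $D$. Each group lies in an interval of length $D$. Divide this interval into $2n^2$ parts of length $\Delta=D/(2n^2)$.

In each part that meets the group, let $\mu$ be the largest member of the group. Its distance from $W$ is at least $D>n^2\Delta$, and the other members in that part lie in $[\mu-\Delta,\mu)$. By Lemma 5.3.1, the part contains at most $1+n^{2\sqrt n}$ members.

The number of critical values of the phase is thus at most
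$$|W|\Big(1+O(n^5\log n)\,n^{2\sqrt n}\Big)=n^{3\sqrt n+O(1)}.$$
There are at most $n+1$ phases, and Lemma 4.1.1 gives the bounds on $N$ and $\sigma$. ∎

## 6 Lower Bound for Unit Weights

### 6.1 Proof guidelines

We place the nodes of a spider in *bands*, whose distances from the facility are far apart. Each band then occupies its own interval of ranks. Within a band, the coefficients form an arithmetic progression.

Section 6.2 gives a linear condition under which a prescribed list of subtrees is optimal. Section 6.3 satisfies this condition with one band for each digit of a counter. When a digit increases, its band lowers the marginal gain of all the inner legs by the same amount. This allows the inner legs to repeat their previous motion at a lower price of length.

### 6.2 Band systems

We allow arbitrary positive weights here, for use in Section 7.

**Definition 6.2.1** A *band system* consists of a set $J$ of at least three legs, one of which is the *anchor*, and finitely many bands. Band $h$ has a *step* $\gamma_h>0$ and a finite set of nodes. Node $i$ has a band $h(i)$, a leg $j(i)$, a weight $w_i>0$ and an *offset* $o_i$. Its *height* at $x\in\mathbb R^J$ is $o_i-w_ix_{j(i)}$.

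**Definition 6.2.2** A *state* consists of a vector $x\ge0$ that vanishes on the anchor, a real number $s$, and a *position* $r_i$ for each node, such that:

1. In each band exactly one pair of nodes has equal heights, and these two nodes lie on different legs.
2. An untied node has position $r$ if it is the $r$-th highest in its band. If the tied pair occupies places $r$ and $r+1$, its positions are $r+\theta$ and $r+1-\theta$, for some $0<\theta<1$.
3. The tied pairs, viewed as edges between their legs, form a connected graph on $J$.

The *load* of leg $j$ is
$$\sum_{i:\,j(i)=j}w_i\gamma_{h(i)}r_i.$$
A finite family of states with distinct vectors $x$ is *balanced* if, for every leg except the anchor, the load minus $s$ is the same in all the states.

**Lemma 6.2.1** Suppose that a band system has a balanced family of states. Then there is an instance on a spider with legs $J$, whose nodes are the band nodes and $|J|$ further nodes of weight 1, with the following property. For each state, the subtree $S(x)$ with extents $x$ is the unique minimizer of $F(S)+\mu L(S)$ over all subtrees, for some $\mu>0$.

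**Proof** *The instance.* Give place $r$ of band $h$ the coefficient $\Lambda_h-\gamma_hr$. Choose the numbers $\Lambda_h$ so that these coefficients, listed band after band, are positive and strictly decreasing.

Put node $i$ on its leg at distance $a_i=(Y_{h(i)}+o_i)/w_i$ from the root. Choose the numbers $Y_h$ successively, starting with the last band. Take them so large that the nodes are at distinct points, that no $S(x)$ reaches a band node, and that in every state each band has larger weighted distances than the next. The weighted distance of node $i$ from $S(x)$ is then $Y_{h(i)}$ plus its height.

For a leg $j$ other than the anchor, write its load as $s+\kappa_j$, and put $E_j=\sum_{i:\,j(i)=j}w_i\Lambda_{h(i)}$. Add to this leg a node of weight 1, called its *balancer*, with coefficient $M-E_j+\kappa_j$. Here $M$ is a large constant, so these coefficients exceed all the band coefficients.

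Place the balancers so far out, and so far apart, that in every state they occupy the first ranks, without ties, in nonincreasing order of their coefficients. Finally, give the root weight 1 and the last coefficient, $\lambda_n=0$. This defines the instance.

*The multipliers.* Fix a state. For a band node put $z_i=\Lambda_{h(i)}-\gamma_{h(i)}r_i$. For a balancer or the root, let $z_i$ be its coefficient. Let $Z_j$ be the sum of $w_iz_i$ over the nodes of leg $j$. For every leg except the anchor,
$$Z_j=E_j-(s+\kappa_j)+(M-E_j+\kappa_j)=M-s.$$
Put $\mu=M-s$. The value of $Z_j$ on the anchor is positive and does not depend on $M$. For large $M$ it is therefore less than $\mu$ in every state.

The vector $z$ is a convex combination, with positive multipliers, of the permutations of $\lambda$ obtained by ordering each tied pair in either way. By (1), every subtree $S$ satisfies
$$F(S)+\mu L(S)\ \ge\ \Psi(S):=\sum_iz_iw_i\delta(v_i,S)+\mu L(S). \tag{4}$$
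Equality holds for $S=S(x)$. The two coefficients of a tied pair are different, so equality for any $S$ requires every tied pair to have equal weighted distances from $S$.

*Optimality.* Suppose first that $S$ contains the root and has extents $x'$. Write $a_i$ for the distance of any node from the root. Since $\delta(v_i,S)\ge a_i-x'_{j(i)}$ for the nodes other than the root,
$$\Psi(S)\ \ge\ \sum_iz_iw_ia_i+\sum_j(\mu-Z_j)x'_j\ \ge\ \sum_iz_iw_ia_i=\Psi(S(x)). \tag{5}$$
Suppose that equality holds in both (4) and (5). Then $x'$ vanishes on the anchor, and $\delta(v_i,S)=a_i-x'_{j(i)}$ for every band node. Each tied pair $i,i'$ consequently gives
$$w_i\big(x'_{j(i)}-x_{j(i)}\big)=w_{i'}\big(x'_{j(i')}-x_{j(i')}\big).$$
The tied pairs connect all the legs, so $x'=x$.

Suppose now that $S$ misses the root. It then lies in one leg $j$, at some distance $d>0$ from the root. Extending it to the root changes $\Psi$ by at most
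$$d\Big(\mu-\sum_{j'\ne j}Z_{j'}\Big).$$
This is negative, because there are at least two other legs, all $Z_{j'}$ are positive, and at least one of them equals $\mu$. Hence $\Psi(S)>\Psi(S(x))$. ∎

**Corollary 6.2.2** In the instance of Lemma 6.2.1, $N$ is at least the number of states. Suppose that some coordinate $x_j$ takes $\nu$ different values, each in at least two states. Then the tip on leg $j$ pauses at $\nu$ different places in every growth plan, and $\sigma\ge\nu$.

**Proof** Each $S(x)$ is the only optimal subtree for the budget $|x|$. So it belongs to every growth plan, and different states have different sums $|x|$. The function $F^*(t)+\mu t$ has its unique minimum at $|x|<L(T)$. Therefore a linear piece of $F^*$ begins at $|x|$.

By nestedness, the tip on leg $j$ is stationary between two states with the same $x_j$. The distance from the leaf of that leg is thus constant on $\nu$ nondegenerate intervals, with $\nu$ different values. Each of these intervals overlaps some stage in a nondegenerate interval, and the distance is constant on that whole stage. These $\nu$ stages are different. ∎

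### 6.3 The counter

**Proof of Theorem 3.3.1, part 2** Take legs $0,1,\dots,k$, with anchor $k$, and unit weights. Put
$$H_h=(B+1)^{h-1},\qquad\gamma_h=(2kB+1)^{h-1},\qquad h=1,\dots,k.$$
Band $h$ has step $\gamma_h$, and contains:

- one *probe*, of offset 0, on each of the legs $0,\dots,h-1$;
- $B$ *markers* on leg $h$, where marker $c$ has offset $-cH_h$, for $c=1,\dots,B$.

For every digit vector $b\in\{1,\dots,B\}^k$, define
$$x_j=\sum_{h>j}b_hH_h,\qquad s=\sum_{h=1}^k\gamma_hb_h,\qquad\theta_h=\frac12+\frac h{\gamma_h}\sum_{g<h}\gamma_gb_g. \tag{6}$$
Since $\sum_{g<h}\gamma_g<\gamma_h/(2kB)$, we have $1/2\le\theta_h<1$.

*The states.* In band $h$, the probe of leg $h-1$ is tied with marker $b_h$, because $x_{h-1}=x_h+b_hH_h$. Also,
$$x_{h-1}<x_{h-2}<\dots<x_0\le x_{h-1}+B\sum_{g<h}H_g<x_{h-1}+H_h.$$
So the other probes lie strictly below the tied pair, and strictly above marker $b_h+1$ if it exists. We assign the positions
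$$b_h+\theta_h\ \text{ to the probe of leg }h-1,\qquad b_h+h-j\ \text{ to the probe of leg }j\le h-2.$$
The positions of the markers are then determined. The ties join legs $h-1$ and $h$ for every $h$, so we have a state. Different digit vectors give different vectors $x$.

*Balance.* Write $\equiv$ for equality up to a term that does not depend on $b$. Fix $h\in\{1,\dots,k\}$, and consider the total load of the legs $0,\dots,h-1$.

- A band $g<h$ lies entirely on these legs. The sum of its positions is constant, so it contributes a constant.
- Band $h$ contributes $\gamma_h(hb_h+\theta_h)$ plus a constant.
- A band $g>h$ contributes $\gamma_ghb_g$ plus a constant.

By (6), the total load is therefore
$$\equiv h\sum_{g\ge h}\gamma_gb_g+\gamma_h\theta_h\equiv hs.$$
Taking differences in $h$, each of the legs $0,\dots,k-1$ has load $\equiv s$. Hence the $B^k$ states form a balanced family.

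Lemma 6.2.1 gives an instance with $\sum_{h=1}^k(h+B)+k+1$ nodes, as required. The coordinate $x_1$ takes $B^{k-1}$ values, each in $B$ states. Corollary 6.2.2 completes the proof. ∎

**Proof of Theorem 3.3.1, part 3** The upper bound follows from part 1 of the two main theorems. For the lower bound, take
$$k=\min\{\ell-1,\lfloor\sqrt n/2\rfloor\}\ge2,\qquad B=\lfloor\sqrt n\rfloor$$
in part 2. The instance has at most $\ell$ leaves, and at most $\frac58n+\frac34\sqrt n+1\le n$ nodes. Finally, $B^{k-1}=n^{\Omega(\min\{\ell,\sqrt n\})}$. ∎

## 7 General Weights

### 7.1 Proof guidelines

The counter of Section 6 needs a probe on every inner leg in every band, because a change in $\mu$ affects all legs equally. This is why it has quadratically many nodes.

With weights, a chain of additional legs can amplify the effect of $\mu$ on one leg. Its effect on the other legs then becomes negligible. We can now use the recursion of [14, 1], in which each level has two terminals and is joined only to the two terminals of the preceding level.

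### 7.2 The weighted counter

**Lemma 7.2.1** Let $k,B\ge2$ and $m\ge1$ be integers, put $Q=8B+1$, and let $\omega>1$ satisfy $\omega^m\ge kQ^k$. There is an instance on a spider with $2k+m+2$ legs and $2kB+6k+3m+4$ nodes, all of weight 1 or $\omega$, for which $N\ge B^k$ and $\sigma\ge B^{k-1}$.

**Proof** The legs are $\alpha_0,\dots,\alpha_k$, $\beta_0,\dots,\beta_k$ and $\eta_1,\dots,\eta_m$. The anchor is $\beta_k$, and we write $\eta_0=\alpha_k$. Put
$$H_h=2(2B+1)^{h-1},\qquad\gamma_h=Q^{h-1}.$$
Weights are 1 unless stated otherwise. The bands are as follows.

- The *initial band* has step 1. It has a node of offset 1 on $\alpha_0$ and a node of offset 0 on $\beta_0$.
- *Level* $h$, for $h=1,\dots,k$, consists of two bands of step $\gamma_h$. Each has one probe of offset 0 on $\alpha_{h-1}$ and one on $\beta_{h-1}$. The first band has markers of offsets $-cH_h$ on $\beta_h$. The second has markers of offsets $cH_h$ on $\alpha_h$. In both, $c=1,\dots,B$.
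- *Amplifier band* $e$, for $e=1,\dots,m$, has step $Q^k$. It has a node of weight $\omega$ on $\eta_{e-1}$ and a node of weight 1 on $\eta_e$, both of offset 0.

*The states.* For $b\in\{1,\dots,B\}^k$, define $x$ by
$$x(\beta_k)=0,\qquad x(\beta_{h-1})=x(\beta_h)+b_hH_h,\qquad x(\alpha_0)=x(\beta_0)+1,$$
$$x(\alpha_h)=x(\alpha_{h-1})+b_hH_h,\qquad x(\eta_e)=\omega\,x(\eta_{e-1}).$$
These vectors are distinct, and
$$0<x(\alpha_{h-1})-x(\beta_{h-1})=1+2\sum_{g<h}b_gH_g<H_h. \tag{7}$$
Put
$$\Phi_h=2\sum_{g\le h}\gamma_gb_g,\qquad\Omega_e=1+\omega+\dots+\omega^{m-e},\qquad s=\frac{\Phi_k}{k+\Omega_0},$$
$$\theta_h^\pm=\frac12+\frac{\Phi_{h-1}\pm hs}{\gamma_h},\qquad\vartheta_e=\frac12+\frac{s\,\Omega_e}{Q^k}.$$
We have $0\le\Phi_h<Q^h/4$, so $0<ks<1/4$ and $s\Omega_e<Q^k/4$. Hence all $\theta_h^\pm$ and $\vartheta_e$ lie strictly between 0 and 1.

The two nodes of the initial band are tied, and both receive position $3/2$. The two nodes of amplifier band $e$ are tied. The one on $\eta_e$ receives position $1+\vartheta_e$, and the other receives $2-\vartheta_e$.

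In the first band of level $h$, marker $b_h$ is tied with the probe on $\beta_{h-1}$. By (7), the other probe comes immediately after this pair. In the second band, marker $b_h$ is tied with the probe on $\alpha_{h-1}$, and the other probe comes immediately before this pair. We assign the following positions.

| | probe on $\alpha_{h-1}$ | probe on $\beta_{h-1}$ |
|---|---|---|
| first band | $b_h+2$ | $b_h+\theta_h^+$ |
| second band | $B-b_h+3-\theta_h^-$ | $B-b_h+1$ |

The ties connect all the legs, so we have a state.

*Balance.* The sum of the positions in a band is constant. Up to constants, level $h$ therefore contributes the loads
$$\begin{aligned}
\alpha_{h-1}&:\ -\gamma_h\theta_h^-\equiv-\Phi_{h-1}+hs, &\qquad \alpha_h&:\ \gamma_h(2b_h+\theta_h^-)\equiv\Phi_h-hs,\\
\beta_{h-1}&:\ \gamma_h\theta_h^+\equiv\Phi_{h-1}+hs, & \beta_h&:\ -\gamma_h(2b_h+\theta_h^+)\equiv-\Phi_h-hs.
\end{aligned}$$
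Adding consecutive levels, and using $\Phi_0=0$, we see that $\alpha_h$ and $\beta_h$ have load $\equiv s$ for $0\le h<k$.

Up to constants, amplifier band $e$ contributes $s\Omega_e$ to $\eta_e$ and $-\omega s\Omega_e$ to $\eta_{e-1}$. Since $\Omega_e-\omega\Omega_{e+1}=1$ and $\Omega_m=1$, the legs $\eta_1,\dots,\eta_m$ have load $\equiv s$. The remaining leg $\alpha_k$ has load
$$\equiv\Phi_k-ks-\omega s\Omega_1=\Phi_k-(k+\Omega_0)s+s=s.$$
Hence the family is balanced.

There are $2+2k(B+2)+2m$ band nodes, and Lemma 6.2.1 adds $2k+m+2$ nodes. The coordinate $x(\beta_1)$ takes $B^{k-1}$ values, each in $B$ states. Corollary 6.2.2 completes the proof. ∎

### 7.3 Proof of the theorem for general weights

**Proof of Theorem 3.3.2, parts 2 and 3** For part 2, take $B=2$, $\omega=2$ and $m=5k$ in Lemma 7.2.1. The hypothesis holds because $32^k\ge k\,17^k$. The number of nodes is $25k+4$.

In part 3, the upper bound is part 1. For $3\le\ell\le6$, the lower bound follows from Theorem 3.3.1. For $\ell\ge7$, take
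$$k=\lfloor(\ell-3)/2\rfloor,\qquad B=\lfloor n/(2\ell)\rfloor,\qquad m=1,\qquad\omega=k(8B+1)^k.$$
The instance has at most $\ell$ leaves. For large $n$, it has at most $n/2+3\ell+7\le n$ nodes, and $B\ge n^{\varepsilon/2}$. Therefore $B^{k-1}=n^{\Omega(\varepsilon\ell)}$. ∎

## 9 Appendices

### 9.1 The number of scales of integer combinations

The following is a weak form of the lemma of Goemans in [8], stated for bounded integer coefficients.

**Lemma 9.1.1** Let $\lambda\in\mathbb R^n$, let $H\ge1$ be an integer, and put $g=\lceil n\log_2(nH)\rceil+3$. The nonzero numbers $|u\cdot\lambda|$, with $u\in\mathbb Z^n$ and $\|u\|_\infty\le H$, meet at most $ng$ of the intervals $[2^e,2^{e+1})$, $e\in\mathbb Z$. For $H=n!$, this number is $O(n^3\log n)$.

**Proof** Put $\Gamma=(nH)^n$, and suppose that more than $ng$ intervals are met. List them in decreasing order, and select those numbered $1,g+1,\dots,ng+1$. After changing signs if necessary, we obtain vectors $u_1,\dots,u_{n+1}$ whose values $a_r=u_r\cdot\lambda$ satisfy
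$$0<a_{r+1}\le2^{1-g}a_r\le\frac{a_r}{4\Gamma}.$$
These vectors are linearly dependent. By Cramer's rule, there is a nontrivial relation $\sum_rc_ru_r=0$ with integer coefficients satisfying $|c_r|\le n!\,H^n\le\Gamma$. Let $r$ be the first index with $c_r\ne0$. Then
$$a_r\le\Gamma\sum_{r'>r}a_{r'}\le\frac{a_r}3,$$
which is a contradiction. ∎

### 9.2 Solution of Example 2.0.2

The table lists multipliers $z_i$ for the four subtrees. Nodes are named by their distances from the root, and the root has multiplier 0.

| $(x_0,x_1,x_2)$ | leg 0: 40, 20, 11 | leg 1: 30, 20, 10, 9 | leg 2: 17, 14 | $\mu$ | $F$ |
|---|---|---|---|---|---|
| $(4,3,0)$ | 48, 13, 2.5 | 35, 25, 2.5, 1 | 28, 4 | 63.5 | 3879 |
| $(5,3,0)$ | 48, 13, 1.5 | 35, 23, 3, 1.5 | 30, 4 | 62.5 | 3816 |
| $(7,6,0)$ | 48, 4, 2.5 | 35, 16, 2.5, 1 | 31, 19 | 54.5 | 3516 |
| $(8,6,0)$ | 48, 4, 1.5 | 35, 14, 3, 1.5 | 31, 21 | 53.5 | 3462 |

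In each row there are two tied pairs. One joins legs 0 and 1, and the other joins legs 1 and 2. An untied node receives the coefficient of its rank. The multipliers of a tied pair lie strictly between the two coefficients of its ranks, and have the same sum as those coefficients.

The multipliers sum to $\mu$ on each of the legs 0 and 1, and to less than $\mu$ on leg 2. The argument of (4) and (5) therefore applies. Each of the four subtrees is the unique minimizer of $F(S)+\mu L(S)$, and hence the unique optimal subtree for its own length.
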